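# On the Threshold for Group Sufficiency on Many Dissimilar Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a predictor that does not see the sensitive attribute can satisfy group sufficiency when there are many subgroups and their Bayes predictors are far apart. We first prove a lower bound on the group sufficiency gap that holds for every population. For random populations, we then determine the limiting fairness–accuracy frontier and a sharp threshold for exact sufficiency. For example, draw the joint distribution of $N$ inputs, $k$ subgroups and a binary label uniformly at random. As $k\to\infty$, sufficient predictors appear at $N=8k^2$. Beyond this point, the best one keeps a fraction $\frac12(1+\sqrt{1-8k^2/N})$ of the variance explained by the unconstrained optimum. The same threshold decides whether a uniformly random source permits secret-key agreement.

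## 1 Introduction

A single risk score is often used across many hospitals, regions or users. *Group sufficiency* asks that a given score carry the same risk in every subgroup. If the predictor may read the subgroup index $A$, then the $A$-group Bayes predictor $f_A^{\text{Bayes}}(X)=\mathbb E[Y|X,A]$ is both sufficient and optimal. In many applications, however, the predictor must be *blind*: it depends on the input $X$ alone.

For blind predictors, Shui et al. [1], following Liu et al. [2], bound the group sufficiency gap by
$$\mathbf{Suf}_f\le 4\,\mathbb E|f-f_A^{\text{Bayes}}|. \tag{1}$$
They base a bilevel algorithm for many subgroups on this bound, assuming that the subgroup Bayes predictors are similar. They expect a large gap when these predictors are arbitrary, and list that case as a limitation.

But (1) is only an upper bound. *If the subgroup Bayes predictors are drawn at random, for how many subgroups can a blind predictor be exactly sufficient, and at what cost in accuracy?* Our answer has three parts.

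**A lower bound for every population.** We bound the gap from below in terms of the predictor's accuracy and a few covariances (Theorem 4.1).

**The exact frontier.** In a random-effects model, we find the asymptotically smallest gap at each level of accuracy (Theorem 5.1). Exact sufficiency is possible when an explicit *load* lies below a critical value, and impossible above it. The disagreement between the Bayes predictors stays of constant size throughout.

**An explicit threshold.** For uniformly random populations the threshold is $N=8k^2$ (Corollary 6.1). It is also the threshold for secret-key agreement (Corollary 6.2).

## 2 Related Work

**Group sufficiency.** The closest results are those of [1, 2]. Their upper bounds are small only if some blind predictor is close to $f_A^{\text{Bayes}}$, and the lower bounds for sufficiency in [2] concern sampling error. Multicalibration [3, 4] treats groups that are functions of the input, so a solution always exists. Benger and Ligett [5] find optimal sufficient classifiers that use group membership. Okati et al. [6] show that merging the bins of a score may fail to give calibration within groups. Wald et al. [7] show that linear predictors calibrated on enough Gaussian environments discard spurious features. Their models contain an invariant mechanism. We assume none, and allow all predictors. To our knowledge, no threshold for the existence of a blind sufficient predictor was known.

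**Information disclosure.** Our limit problem maximizes the expected product of two posterior means, which is the objective of Rayo and Segal [8]. Linear disclosure is known to be optimal for Gaussian states and quadratic objectives [9]. Our contribution is to show that sufficiency on a growing number of subgroups reduces to this two-dimensional problem.

**Thresholds in random models.** The question is in the spirit of Cover's capacity theorem [10] and the entanglement threshold of Aubrun et al. [11]. The proof uses a phenomenon from projection pursuit [12]: with many more points than dimensions, data-dependent projections behave like fixed ones.

**Secret-key agreement.** A blind sufficient predictor witnesses zero *intrinsic information* in the sense of Maurer and Wolf [13]. Positive intrinsic information need not yield a key [14]. We obtain a key from the criterion of Gohari et al. [15].

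## 3 Preliminaries

Let $(X,Y,A)\sim\mathcal D$, with $X\in[N]$, $Y\in\{0,1\}$ and $A\in[k]$. A *predictor* draws a score $f(X)\in[0,1]$ from a distribution that depends only on $X$. This includes deterministic predictors, such as the posterior averages of [1]. Write $\eta(X)=\mathbb E[Y|X]$ for the pooled Bayes predictor, and assume $\operatorname{Var}\eta>0$.

**Definition 3.1** (Group sufficiency gap [1, 2]). $\mathbf{Suf}_f=\mathbb E\big|\mathbb E[Y|f(X)]-\mathbb E[Y|f(X),A]\big|$. We call $f$ *sufficient* if $\mathbf{Suf}_f=0$.

**Definition 3.2** (Informativeness). $\mathbf{Inf}_f=\operatorname{Var}(\mathbb E[Y|f(X)])/\operatorname{Var}\eta$.

After recalibration, $f$ has square loss $\operatorname{Var}Y-\mathbf{Inf}_f\operatorname{Var}\eta$. Thus informativeness runs from $0$ for a constant to $1$ for the best blind predictor.

## 4 Lower bound of group sufficiency gap

**Theorem 4.1.** Let $\phi:[k]\to[-1,1]$ and $g(X)=\mathbb E[\phi(A)|X]$. Every predictor with $\mathbf{Inf}_f=s$ satisfies
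$$\mathbf{Suf}_f\ge \operatorname{Cov}(Y,\phi(A))-s\operatorname{Cov}(\eta,g)-\sqrt{s(1-s)}\sqrt{\operatorname{Var}\eta\operatorname{Var}g-\operatorname{Cov}(\eta,g)^2}.$$
Consequently, every predictor satisfies
$$\mathbf{Suf}_f\ge \operatorname{Cov}(Y,\phi(A))-\tfrac12\Big(\operatorname{Cov}(\eta,g)+\sqrt{\operatorname{Var}\eta\operatorname{Var}g}\Big). \tag{2}$$

All proofs are in the Appendix.

**Underlying mechanism.** A calibrated sufficient score reproduces the base rate $\mathbb E[Y|A]$ of each subgroup. Being blind, it can do so only through proxies such as $g$. Calibration limits its component orthogonal to $\eta$, which gives the factor $\sqrt{s(1-s)}$.

Matching base rates is in general much weaker than sufficiency, which imposes $k$ equations at every score. We next show that in random populations the extra equations cost nothing to leading order.

## 5 Sharp Threshold

### 5.1 Random populations

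We generate the population by
$$\mathcal D(x,a)\propto S_{xa}=1+\kappa\xi_{xa},\qquad f_a^{\text{Bayes}}(x)=p+\sigma\theta_x+\beta b_a+\delta\zeta_{xa}. \tag{3}$$
The arrays $\xi,\theta,b,\zeta$ are independent. Each has i.i.d. entries with mean $0$, variance $1$, and fourth moment bounded uniformly in $k$. We require $S_{xa}>0$ and $f_a^{\text{Bayes}}(x)\in[0,1]$ almost surely.

Here $\kappa\in(0,1]$ measures covariate shift, $\sigma\ge0$ the shared signal, $\beta\ge0$ the subgroup offsets, and $\delta>0$ the disagreement between Bayes predictors. We fix $p$ and $\delta$. All other parameters and laws may depend on $k$. Define
$$\Delta^2=\delta^2(1+\kappa^2),\qquad v^2=\sigma^2+\frac{\Delta^2}{k},\qquad \omega^2=\beta^2+\frac{\Delta^2}{N},\qquad \rho_k=\frac{\sqrt k\,\omega}{\kappa v}.$$
The quantity $v$ is the scale on which $\eta$ varies, and $\omega$ is the scale on which base rates vary. We call $\rho_k$ the *load*.

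**Asymptotic regime.** We let $k\to\infty$ with $k/N\to0$ and $k\beta^2\to0$. With $G'$ an independent standard Gaussian, we also assume
$$\rho_k\to\rho\in[0,\infty],\qquad \frac{\sigma\theta_1+\Delta k^{-1/2}G'}{v}\Rightarrow R,\qquad \frac{\beta b_1+\Delta N^{-1/2}G'}{\omega}\Rightarrow B.$$
These three limits always exist along a subsequence. Both $R$ and $B$ have mean $0$ and variance $1$.

### 5.2 Fairness–accuracy frontier

Let $G\sim\mathcal N(0,1)$ be independent of $R$. Define
$$\Gamma(s)=\sup\{\mathbb E[TG]:\ \mathbb E[R|T]=T,\ \mathbb ET^2\ge s\},$$
$$\Psi(r)=\min\{\mathbb E|B-C|:\ \mathbb EC=0,\ \mathbb EC^2\le r^2\}.$$
Here $T$ ranges over random variables coupled with $(R,G)$, and $C$ over functions of $B$. Note that $\Psi(r)=0$ exactly when $r\in[1,\infty]$.

**Theorem 5.1** (Frontier and threshold). Fix $s\in[0,1)$.

1. In probability,
$$\frac1\omega\inf\{\mathbf{Suf}_f:\mathbf{Inf}_f\ge s\}\ \longrightarrow\ \Psi\big(\Gamma(s)/\rho\big).$$
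The same limit holds when the infimum is restricted to deterministic predictors.
2. If $\rho<\Gamma(s)$, then with probability tending to one there is an exactly sufficient predictor with $\mathbf{Inf}_f\ge s$. It is calibrated, takes $O(1)$ scores, and randomizes on only $O(k)$ inputs.
3. If $\rho>\Gamma(s)$, then with probability tending to one no sufficient predictor has $\mathbf{Inf}_f\ge s$.

**Proposition 5.2.** The function $\Gamma$ is concave and nonincreasing on $[0,1]$. For $s<1$ and $\bar s=\max(s,\frac12)$,
$$0<\Gamma(s)\le\sqrt{\bar s(1-\bar s)}.$$
The upper bound is attained when $R$ is Gaussian.

**Discussions.** (a) *Sufficiency is asymptotically free exactly when $\rho=0$.* For instance, fix $\sigma,\kappa>0$ and take $\beta=0$. Then any $k=o(N)$ subgroups admit a sufficient predictor with informativeness tending to $1$, although their Bayes predictors disagree by a constant.

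(b) *Covariate shift helps.* If $\sigma=\beta=0$, then $R$ is Gaussian and $\rho_k=k/(\kappa\sqrt N)$. The threshold is $N=4k^2/\kappa^2$. It does not depend on the disagreement $\delta$, which is what (1) measures.

(c) *The transition is abrupt.* For Gaussian $R$, sufficiency is impossible when $\rho>\frac12$. When $\rho<\frac12$, the best sufficient predictor has limiting informativeness $\frac12(1+\sqrt{1-4\rho^2})$, which exceeds one half.

### 5.3 Constructing the predictor

The construction for $\rho>0$ has three steps.

1. **Proxy.** Score each input by how strongly it points to subgroups with high base rates. After standardization, this proxy is asymptotically Gaussian and independent of $\eta$. It plays the role of $G$.
2. **Template.** Discretize a feasible $T$ for $\Gamma(s)$, and apply it to the standardized pooled Bayes predictor and the proxy. For Gaussian $R$, the extremal choice is $T=\bar sR+\sqrt{\bar s(1-\bar s)}\,G$. It shrinks $\eta$ and adds the proxy.
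3. **Repair.** With the scores fixed, sufficiency is a linear system in the probabilities of assigning each score to each input. Changing each probability by $o(1)$ solves this system exactly.

## 6 Uniformly Random Populations

Draw $\mathcal D$ uniformly from the simplex of distributions on $[N]\times\{0,1\}\times[k]$. The values $f_a^{\text{Bayes}}(x)$ are then independent and uniform on $[0,1]$. The right side of (1) is at least $1-o(1)$ for every blind predictor.

**Corollary 6.1.** Let $N/k^2\to\nu\in(0,\infty)$. The following limits hold in probability.

- If $\nu<8$, then $\sqrt{8N}\,\inf_f\mathbf{Suf}_f\to\mathbb E(|G|-\tau)_+>0$, where $\tau>0$ solves $\mathbb E\min(G^2,\tau^2)=\nu/8$.
- If $\nu>8$, then sufficient predictors exist with probability tending to one. The supremum of their informativeness tends to $\frac12(1+\sqrt{1-8/\nu})$.

Now let two parties observe independent repetitions of $A$ and $Y$, while an eavesdropper observes $X$. The *secret-key rate* is the rate at which they can distill a key by public discussion [13].

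**Corollary 6.2.** With probability tending to one, the secret-key rate is positive if $\nu<8$ and zero if $\nu>8$.

Thus the key rate and the intrinsic information vanish at the same threshold for these sources, although they need not vanish together in general [14].

## 7 Conclusion

We determined when a blind predictor can be sufficient on many random subgroups, and how much accuracy it must give up. Similar Bayes predictors are not required. What matters is the spread of base rates, measured against the available signal and covariate shift.

## Discussion on Limitations

(1) Our results concern the population, and we do not study learning it from samples. (2) Theorem 5.1 assumes model (3) with $k=o(N)$ and $k\beta^2\to0$, so the gaps along the frontier are on the vanishing scale $\omega$. Theorem 4.1 has no such restriction. (3) Our predictors use proxies for subgroup membership, which other fairness requirements may forbid.

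## Appendix A. Proofs of Theorem 4.1 and Proposition 5.2

*Proof of Theorem 4.1.* Let $t=\mathbb E[Y|f]$. Since $f$ is blind, $t=\mathbb E[\eta|f]$ and
$$\mathbf{Suf}_f\ge\mathbb E[\phi(A)(Y-t)]=\operatorname{Cov}(Y,\phi(A))-\operatorname{Cov}(t,g).$$
We have $\operatorname{Cov}(t,\eta)=\operatorname{Var}t=s\operatorname{Var}\eta$. So $t-s\eta$ is uncorrelated with $\eta$ and has variance $s(1-s)\operatorname{Var}\eta$. Cauchy–Schwarz, applied to $t-s\eta$ and the residual of $g$ after linear regression on $\eta$, gives the first bound. For (2), apply Cauchy–Schwarz again, using $(s-\frac12)^2+s(1-s)=\frac14$. ∎

*Proof of Proposition 5.2.* Monotonicity is clear. Choosing between two feasible variables by an independent coin preserves $\mathbb E[R|T]=T$, which gives concavity.

If $T$ is feasible and $s'=\mathbb ET^2$, then
$$\mathbb E[TG]=\mathbb E[(T-s'R)G]\le\sqrt{s'(1-s')}\le\sqrt{\bar s(1-\bar s)}.$$
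For Gaussian $R$, the variable $T=\bar sR+\sqrt{\bar s(1-\bar s)}\,G$ has $\operatorname{Cov}(R,T)=\operatorname{Var}T=\bar s$. Hence it is feasible and attains the bound.

For positivity, let $h=\mathbb 1\{R>0\}-\mathbb P(R>0)$. Draw a sign $U$ with $\mathbb E[U|R,G]=(h+\operatorname{sign}G)/2$. Then $T=\mathbb E[R|U]=U\,\mathbb E[Rh]/2$ has $\mathbb E[TG]=\mathbb E[Rh]\,\mathbb E|G|/4>0$. So $\Gamma(0)>0$. Since $\Gamma(1)=0$, concavity finishes the proof. ∎

## Appendix B. Facts about random populations

**Notation.** Write $\hat{\mathbb E}$ for the uniform average over $x\in[N]$, and a bar for the average over $a\in[k]$. Rows such as $\xi_x$ are vectors in $\mathbb R^k$, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$.

Put $\epsilon=\kappa v=\sqrt k\,\omega/\rho_k$. It is bounded, and it tends to $0$ if $\rho>0$. The range condition in (3) implies $|\sigma\theta_x|\le1$ and $|\delta\zeta_{xa}|\le1$. Let $z_{xa}=S_{xa}\zeta_{xa}/\sqrt{1+\kappa^2}$. The pairs $(z_{xa},\xi_{xa})$ are i.i.d. and centered, with identity covariance and bounded fourth moments. Define
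$$e_x=\Delta z_x+\kappa\sigma\theta_x\xi_x,\qquad d_{xa}=S_{xa}\big(f_a^{\text{Bayes}}(x)-p\big)=\sigma\theta_x+e_{xa}+\beta b_aS_{xa},$$
$$R_x=\frac{\sigma\theta_x+\Delta\bar z_x}{v},\qquad R'_x=\frac{\bar d_x}{v},\qquad m=\hat{\mathbb E}\,\Pi d_x,\qquad Z=\hat{\mathbb E}\bar S_x.$$
Giving input $x$ the score $p+vT$ leaves the residual vector
$$\Big(\mathcal D(x,a)\big(f_a^{\text{Bayes}}(x)-p-vT\big)\Big)_a=\frac{v(R'_x-T\bar S_x)\mathbf 1+\Pi(d_x-\epsilon T\xi_x)}{NkZ}. \tag{4}$$

**Convention.** The estimates below hold in probability. We use finitely many of type $O(\cdot)$ and countably many of type $o(\cdot)$. If a conclusion failed with probability bounded below along a subsequence, we could therefore select failing realizations along which all these estimates hold deterministically. We argue along such a sequence.

**Lemma B.1.**

(a) The quantities $\hat{\mathbb E}(\bar S_x-1)^4$, $\hat{\mathbb E}(R'_x-R_x)^4$, $\hat{\mathbb E}R_x$, $\hat{\mathbb E}R_x^2-1$ and $v^{-4}\hat{\mathbb E}\mathbb 1\{\bar S_x<\frac12\}$ tend to $0$. The quantities $\hat{\mathbb E}R_x^4$ and $\hat{\mathbb E}(\|S_x\|^2/k)^2$ are $O(1)$.

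(b) Uniformly over unit vectors $y$, both $\hat{\mathbb E}\langle y,\xi_x\rangle^2$ and $\hat{\mathbb E}\langle y,e_x\rangle^2$ are $O(1)$. Uniformly over unit $y\perp\mathbf 1$, we have $\hat{\mathbb E}\langle y,d_x-e_x\rangle^2\to0$.

(c) We have $\|m\|=O(\sqrt k\,\omega)$. If $\rho>0$, the empirical law of $(m_a/\omega)_a$ converges to that of $B$ and has bounded fourth moment.

*Proof.* (a) An average of $n$ independent centered variables with bounded fourth moments has $L^4$ norm $O(n^{-1/2})$. Since $v\ge\max(\sigma,\Delta/\sqrt k)$, the variables $R_x$, $\bar S_x-1$ and $R'_x-R_x$ have $L^4$ norms $O(1)$, $O(k^{-1/2})$ and $O(k^{-1/2}+\beta)$. The $R_x$ are i.i.d. with mean $0$ and variance $1$. Also $\mathbb E(\|S_x\|^2/k)^2\le\mathbb ES_{xa}^4$. The lower-tail bound for nonnegative variables gives $\mathbb P(\bar S_x<\frac12)\le e^{-k/16}$, while $v^{-4}=O(k^2)$. Now apply the Markov and Chebyshev inequalities.

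(b) For $k\le N$, an $N\times k$ matrix of independent centered entries with bounded fourth moments has expected operator norm $O(\sqrt N)$ [16]. Apply this to $\xi$ and $z$, and use $|\kappa\sigma\theta_x|\le1$. For $y\perp\mathbf 1$,
$$\langle y,d_x-e_x\rangle=\beta\langle y,b\rangle+\beta\kappa\langle (y_ab_a)_a,\xi_x\rangle.$$
Its mean square under $\hat{\mathbb E}$ is $O(\beta^2\|b\|^2)=O(k\beta^2)$.

(c) The vector $m$ is the centered version of the vector with entries
$$\big(\beta b_a+\Delta\hat{\mathbb E}z_{xa}\big)+\kappa\hat{\mathbb E}\big[(\sigma\theta_x+\beta b_a)\xi_{xa}\big].$$
The first terms, divided by $\omega$, are i.i.d. over $a$ with bounded fourth moments. They converge in law to $B$ by Lyapunov's theorem. The second term has $L^4$ norm $O(\kappa(\sigma+\beta)/\sqrt N)=O((\epsilon+\beta)\omega)$. This is always $O(\omega)$, and it is $o(\omega)$ if $\rho>0$. ∎

We also need a uniform law of large numbers. Let $F:\mathbb R^3\to\mathbb R$ be Lipschitz, and let $(R_x,V_x,V'_x)$ be i.i.d. with $\mathbb E\|V_x\|^2+\mathbb E\|V'_x\|^2=O(k)$. Symmetrization and vector contraction [17] give
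$$\sup_{\|y\|,\|y'\|\le1}\Big|(\hat{\mathbb E}-\mathbb E)F\big(R_x,\langle y,V_x\rangle,\langle y',V'_x\rangle\big)\Big|=O(\sqrt{k/N})\to0. \tag{5}$$

**Lemma B.2.** Let $u\in\mathbb R^k$, possibly depending on the population, satisfy $\|u\|\le1$, $\|u\|\to\varsigma$ and $\|u\|_\infty\to0$. Let $q\in C^2(\mathbb R^2)$ be bounded, with bounded first and second derivatives. Put $q_x=q(R_x,\langle u,\xi_x\rangle)$. Then:

(i) the law of $(R_x,\langle u,\xi_x\rangle)$ under $\hat{\mathbb E}$ converges to that of $(R,\varsigma G)$;

(ii) $\|\hat{\mathbb E}[q_x\xi_x]-u\,\mathbb E\partial_2q(R,\varsigma G)\|\to0$;

(iii) $\|\hat{\mathbb E}[q_x\Pi d_x]\|\le O(\epsilon\|u\|)+o(1)$.

*Proof.* By Lemma B.1(b), we may replace $d_x$ with $e_x$. Apply (5) to $q$, and to the product of $q$ with $\langle y',\xi_x\rangle$ or $\langle y',e_x\rangle$ clipped to $[-M,M]$. Clipping costs $O(1/M)$, uniformly in $y'$, by the second-moment bounds. Letting $M\to\infty$, we may replace $\hat{\mathbb E}$ throughout by the expectation over a fresh row, with $u$ held fixed.

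Claim (i) now follows from Lyapunov's theorem, because $z_{xa}$ and $\xi_{xa}$ are uncorrelated.

Conditionally on $\theta_x$, write $q_x=h(\sum_ak^{-1/2}z_{xa},\sum_au_a\xi_{xa})$. The first two derivatives of $h$ are uniformly bounded, since $\Delta\le v\sqrt k$. Taylor expansion in the $a$-th pair gives
$$\mathbb E[q_xz_{xa}|\theta_x]=k^{-1/2}\,\mathbb E[\partial_1h|\theta_x]+O(k^{-1}+u_a^2),$$
$$\mathbb E[q_x\xi_{xa}|\theta_x]=u_a\,\mathbb E[\partial_2h|\theta_x]+O(k^{-1}+u_a^2).$$
The error vectors have norm $O(k^{-1/2}+\|u\|_\infty)\to0$. The second line gives (ii). The main term in the first line does not depend on $a$, so $\Pi$ removes it. Together with the second line and $\kappa\sigma\le\epsilon$, this gives (iii). ∎

**Lemma B.3.** There is a constant $c_0>0$ such that, for large $k$, all $\alpha,\alpha'\in\mathbb R$ and all $y,y'\perp\mathbf 1$,
$$\hat{\mathbb E}\big|\alpha\bar S_x+\alpha'R'_x+\langle y,d_x\rangle+\langle y',\xi_x\rangle\big|\ge c_0\|(\alpha,\alpha',y,y')\|.$$

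*Proof.* Take the coefficient vector to have norm one. By Lemma B.1, at a uniform cost of $o(1)$ we may replace the expression inside the absolute value by
$$H=\alpha+\alpha'R_x+\Delta\langle y,z_x\rangle+\kappa\sigma\theta_x\langle y,\xi_x\rangle+\langle y',\xi_x\rangle.$$
The five summands are orthogonal in $L^2$. For the second and third, this uses $y\perp\mathbf 1$. So $\mathbb EH^2\ge\min(1,\delta^2)$, while $\mathbb EH^4=O(1)$. By Hölder's inequality, $\mathbb E|H|\ge(\mathbb EH^2)^{3/2}(\mathbb EH^4)^{-1/2}$ is bounded below. Apply (5) with $V_x=(1,R_x,e_x,\xi_x)$. ∎

**Lemma B.4.** For a predictor $f$, let $T=(\mathbb E[Y|f]-p)/v$, and let $\hat{\mathbb E}$ also average over the randomness of $f$. Then $\hat{\mathbb E}[(R'_x-T\bar S_x)h(T)]=0$ for every bounded $h$. Uniformly over predictors,
$$\hat{\mathbb E}T^4=O(1),\qquad \mathbf{Inf}_f=\hat{\mathbb E}T^2+o(1).$$
Moreover, $\operatorname{Var}\eta=(1+o(1))v^2$.

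*Proof.* Put $\tilde R_x=R'_x/\bar S_x=(\eta(x)-p)/v$. Then $T=\mathbb E_{\mathcal D}[\tilde R|f]$ and $\mathbb E_{\mathcal D}[\cdot]=Z^{-1}\hat{\mathbb E}[\bar S_x\,\cdot]$. This gives the identity.

Both $|T|$ and $|\tilde R|$ are at most $1/v$, so inputs with $\bar S_x<\frac12$ contribute $o(1)$ to their fourth moments. By Jensen's inequality,
$$\hat{\mathbb E}T^4\le2Z\,\mathbb E_{\mathcal D}\tilde R^4+o(1)\le16\,\hat{\mathbb E}(R'_x)^4+o(1)=O(1).$$
Taking $f=\eta$ gives the same bound for $\tilde R$. Since $\bar S_x\to1$ in $L^4(\hat{\mathbb E})$, we obtain $\mathbb E_{\mathcal D}T^2=\hat{\mathbb E}T^2+o(1)$ and $\mathbb E_{\mathcal D}\tilde R^2\to1$. Finally, $\mathbb E_{\mathcal D}T=\mathbb E_{\mathcal D}\tilde R=\hat{\mathbb E}R'_x/Z\to0$. ∎

## Appendix C. Lower bound in Theorem 5.1

There is nothing to prove if $\rho=0$, so assume $\rho>0$. Fix a continuous $\phi:\mathbb R\to[-1,1]$. Put $\phi_a=\phi(m_a/\omega)$ and $u=k^{-1/2}\Pi(\phi_a)_a$. By Lemma B.1(c), Lemma B.2 applies with $\varsigma=\operatorname{sd}\phi(B)$.

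Take any sequence of predictors with $\mathbf{Inf}_f\ge s$. By Lemma B.4, the multiple of $\mathbf 1$ in (4) averages to zero. Hence
$$\mathbf{Suf}_f\ge\mathbb E_{\mathcal D}[\phi_A(Y-p-vT)]=\frac\omega Z\Big(\mathbb E[\phi(B)B]-\frac{\hat{\mathbb E}[T\langle u,\xi_x\rangle]}{\rho_k}+o(1)\Big). \tag{6}$$

Every subsequence has a further subsequence along which the law of $(R_x,\langle u,\xi_x\rangle,T)$ converges to that of some $(R,\varsigma G,T_\infty)$. The first and third coordinates are bounded in $L^4$, and the second in $L^2$. By uniform integrability and Lemma B.4,
$$\mathbb E[R|T_\infty]=T_\infty,\qquad \mathbb ET_\infty^2\ge s,\qquad \hat{\mathbb E}[T\langle u,\xi_x\rangle]\to\mathbb E[T_\infty\,\varsigma G]\le\varsigma\,\Gamma(s).$$
Therefore
$$\liminf\frac{\mathbf{Suf}_f}{\omega}\ge\mathbb E[\phi(B)B]-\frac{\Gamma(s)}{\rho}\operatorname{sd}\phi(B).$$

Apply the minimax theorem to $\mathbb E[\phi(B)(B-C)]$. Both $\phi$ and $C$ range over weakly compact convex subsets of $L^2$, so
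$$\Psi(r)=\sup_{|\phi|\le1}\big\{\mathbb E[\phi(B)B]-r\operatorname{sd}\phi(B)\big\}. \tag{7}$$
Continuous $\phi$ suffice by density. This proves the lower bound in part 1, and hence part 3. ∎

## Appendix D. Upper bound in Theorem 5.1

**Step 1: the template.** Let $0\le\gamma<\Gamma(s)$. We construct distinct numbers $T_1,\dots,T_L$, with $L\ge2$, and functions $q_1,\dots,q_L$ as in Lemma B.2. The functions sum to one, are bounded below by a positive constant, and satisfy, at the argument $(R,G)$,
$$\mathbb E[q_j\cdot(R-T_j)]=0,\qquad \sum_jT_j^2\,\mathbb Eq_j>s,\qquad \sum_jT_j\,\mathbb E[q_jG]=\gamma. \tag{8}$$

Being concave and nonincreasing, $\Gamma$ is right-continuous at $s$. So some feasible $T$ has $\mathbb ET^2>s$ and $\mathbb E[TG]>\gamma$. These strict inequalities survive replacing $T$ by its conditional expectation on a fine finite partition of its range, with cells of positive probability.

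Let $q_j$ be the conditional probability of cell $j$ given $(R,G)$, and put $T_j=\mathbb E[q_jR]/\mathbb Eq_j$. Both sums in (8) are continuous in $(q_j)$ in $L^2$. Approximate each $q_j$ by a nonnegative smooth function of compact support, add a small constant, and normalize. Recompute the $T_j$, and merge indices with equal $T_j$. We have $L\ge2$ because $\sum_jT_j\mathbb Eq_j=0$ and $\sum_jT_j^2\mathbb Eq_j>0$.

Finally, take a convex combination of $q_j(r,g)$ and $\mathbb Eq_j(r,G)$. This preserves the first two conditions and can scale the last sum by any factor in $[0,1]$. So we can make that sum equal $\gamma$. If $\gamma=0$, the resulting functions do not depend on $g$.

**Step 2: an approximate solution.** Assume that $\gamma=0$ if $\rho=0$. Let $c\perp\mathbf 1$ be any target with $\|c\|\to\gamma$ and $\|c\|_\infty\to0$. We seek a row-stochastic $N\times L$ matrix $w$ such that
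$$\begin{aligned}
\hat{\mathbb E}[w_{xj}(R'_x-T_j\bar S_x)]&=0&&(j\le L),\\
\hat{\mathbb E}[w_{xj}\Pi(d_x-\epsilon T_j\xi_x)]&=0&&(j<L),\\
\textstyle\sum_jT_j\,\hat{\mathbb E}[w_{xj}\Pi\xi_x]&=c.
\end{aligned} \tag{9}$$
Write this as $\Phi(w)=(0,0,c)$, where $\Phi$ is linear with values in $\mathbb R^L\times(\mathbf 1^\perp)^{L-1}\times\mathbf 1^\perp$.

Let $u=c/\|c\|$ if $\gamma>0$, and $u=0$ otherwise. In both cases $\epsilon\|u\|\to0$. Set $w^0_{xj}=q_j(R_x,\langle u,\xi_x\rangle)$. Then each line of (9) holds for $w^0$ up to an error of norm $o(1)$:

- The first follows from Lemma B.2(i), Lemma B.1(a) and (8).
- The second follows from Lemma B.2(iii).
- The third follows from Lemma B.2(ii), (8) and the Gaussian identity $\mathbb E\partial_2q_j=\mathbb E[q_jG]$.

**Step 3: exact repair.** Let $\mathcal H$ be the set of matrices in $[-1,1]^{N\times L}$ with zero row sums. We claim that $\Phi(\mathcal H)$ contains a ball around the origin with radius independent of $k$. Since $\Phi(\mathcal H)$ is compact and convex, it suffices to bound its support function from below.

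Take a unit vector $(\lambda,y_1,\dots,y_{L-1},y')$ in the target space, and set $y_L=0$. Its inner product with $\Phi(h)$ is $\hat{\mathbb E}\sum_jh_{xj}\psi_{xj}$, where
$$\psi_{xj}=\lambda_j(R'_x-T_j\bar S_x)+\langle y_j,d_x-\epsilon T_j\xi_x\rangle+T_j\langle y',\xi_x\rangle.$$
Fix $j<L$. Choose $h_{xj}=-h_{xL}=\operatorname{sign}(\psi_{xj}-\psi_{xL})$, with all other entries zero. By Lemma B.3, the support function is at least
$$\hat{\mathbb E}|\psi_{xj}-\psi_{xL}|\ge c_0\big\|\big(\lambda_LT_L-\lambda_jT_j,\ \lambda_j-\lambda_L,\ y_j,\ (T_j-T_L)y'-\epsilon T_jy_j\big)\big\|.$$
Since $T_j\ne T_L$ and $\epsilon$ is bounded, these four quantities determine $(\lambda_j,\lambda_L,y_j,y')$ through a linear map whose norm is bounded in $k$. Maximizing over $j<L$ proves the claim.

By Step 2, system (9) therefore has a solution $w=w^0+o(1)\,h$ with $h\in\mathcal H$. The entries of $w^0$ are bounded below, so $w$ is row-stochastic for large $k$.

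Let $f$ output $t_j=p+vT_j$ with probability $w_{xj}$. By (4), the first line of (9) says that $\mathbb E[Y|f=t_j]=t_j$. In particular $t_j\in[0,1]$. The second line makes the residual vector vanish at each score $j<L$. By the third line, the residual at the last score is $(m-\epsilon c)/(kZ)$. Together with Lemma B.4, this gives
$$\mathbf{Suf}_f=\frac{\|m-\epsilon c\|_1}{kZ},\qquad \mathbf{Inf}_f\to\sum_jT_j^2\,\mathbb Eq_j>s. \tag{10}$$

**Step 4: choosing the target.**

*Case $\rho<\Gamma(s)$.* Take $\gamma=\rho$ and $c=m/\epsilon=\rho_km/(\sqrt k\,\omega)$. This target is admissible by Lemma B.1(c), and (10) gives $\mathbf{Suf}_f=0$.

*Case $\Gamma(s)\le\rho<\infty$.* Take a bounded continuous $C$ with $\mathbb EC(B)=0$ and $\gamma:=\rho\operatorname{sd}C(B)<\Gamma(s)$. Let $c=\rho_kk^{-1/2}\Pi(C(m_a/\omega))_a$. Then $\mathbf{Suf}_f/\omega\to\mathbb E|B-C(B)|$. By density, this can be made arbitrarily close to $\Psi(\Gamma(s)/\rho)$.

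*Case $\rho=\infty$.* Take $\gamma=0$ and $c=0$. Then $\mathbf{Suf}_f/\omega\to\mathbb E|B|=\Psi(0)$.

**Step 5: removing randomness.** Consider the polytope of row-stochastic matrices that satisfy (9) and have the same column sums as $w$. Besides the row sums, it has at most $L(k+1)$ independent equality constraints. At a vertex, the set $J$ of randomized rows therefore has size at most $L(k+1)$. The vertex still satisfies (10), which proves part 2.

Now round each row in $J$ independently, according to its probabilities. The residual of subgroup $a$ at score $t_j$ changes by a centered variable of variance at most $\sum_{x\in J}\mathcal D(x,a)^2$. By Cauchy–Schwarz and Lemma B.1(a), the expected total absolute change is at most
$$\frac{L}{NZ}\Big(\sum_{x\in J}\frac{\|S_x\|^2}{k}\Big)^{1/2}=O\Big(\frac{(kN)^{1/4}}{N}\Big)=o(N^{-1/2}).$$
Fix a rounding that meets this bound. Its gap exceeds that in (10) by at most twice the total change, which is $o(\omega)$. The column averages move by $O(k/N)$, and each $\mathbb E[Y|f=t_j]$ moves by $o(N^{-1/2})=o(v)$. By Lemma B.4, the informativeness has the same limit. This completes part 1. ∎

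## Appendix E. Proofs for Section 6

*Proof of Corollary 6.1.* Write $\mathcal D(x,y,a)\propto W_{xya}$ with i.i.d. standard exponential weights. Then $S_{xa}=(W_{x0a}+W_{x1a})/2$ is independent of $f_a^{\text{Bayes}}(x)=W_{x1a}/(2S_{xa})$, which is uniform on $[0,1]$. This is model (3) with
$$p=\tfrac12,\qquad \sigma=\beta=0,\qquad \kappa^2=\tfrac12,\qquad \delta^2=\tfrac1{12}.$$
So $\omega=(8N)^{-1/2}$ and $\rho=\sqrt{2/\nu}$, and both $R$ and $B$ are Gaussian.

If $\nu<8$, then $\Gamma(0)/\rho=\sqrt{\nu/8}<1$. Let $C$ be $B$ clipped to $[-\tau,\tau]$. Using $C$ in the definition of $\Psi$, and $\phi=C/\tau$ in (7), gives $\Psi(\sqrt{\nu/8})=\mathbb E(|B|-\tau)_+$.

If $\nu>8$, then $\Gamma(s)-\rho$ changes sign at the larger root of $s(1-s)=2/\nu$. Both claims now follow from Theorem 5.1. ∎

*Proof of Corollary 6.2.* The key rate is at most $I(A;Y|f(X))$ for every predictor [13]. This is zero when $f$ is sufficient, which settles $\nu>8$. Now let $\nu<8$.

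**Step 1: the bound (2) is positive.** By (7), some continuous $\phi$ with $|\phi|\le1$ has $\mathbb E[\phi(B)B]>\varsigma/(2\rho)$, where $\varsigma=\operatorname{sd}\phi(B)$. Define $\phi_a$ and $u$ as in Appendix C. The equality in (6), for a constant predictor, gives
$$K:=\operatorname{Cov}(Y,\phi_A)=\omega\big(\mathbb E[\phi(B)B]+o(1)\big).$$
The associated proxy is $g(x)=\bar\phi+\kappa\langle u,\xi_x\rangle/(\sqrt k\,\bar S_x)$.

A Chernoff bound gives $\max_x|\bar S_x-1|\to0$. For i.i.d. standardized entries with a fixed law of finite fourth moment, the largest eigenvalue of $\hat{\mathbb E}\xi_x\xi_x^\top$ tends to $(1+\sqrt\alpha)^2$ when $k/N\to\alpha>0$ [18]. By adding columns, it is at most $1+o(1)$ here. Hence $\operatorname{Var}g\le(\varsigma^2+o(1))\kappa^2/k$. Lemma B.2(i) and uniform integrability give $\operatorname{Cov}(\eta,g)=o(\kappa v/\sqrt k)$. So the right side of (2) is at least
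$$\omega\big(\mathbb E[\phi(B)B]-\varsigma/(2\rho)-o(1)\big)>0.$$

**Step 2: a positive bound yields a key.** Fix such a population. The term subtracted in (2) equals $\inf_{\lambda>0}\operatorname{Var}(g+\lambda\eta)/(4\lambda)$. Thus $\operatorname{Var}(g+\lambda\eta)<4\lambda K$ for some $\lambda>0$.

For small $t>0$, the parties privately draw signs $U,V$ with
$$\mathbb E[U|A]=t(\phi_A-\mathbb E\phi_A),\qquad \mathbb E[V|Y]=t\lambda(Y-\mathbb EY).$$
Let $P_\pm$ be the law of $X$ given $U=V=\pm1$. By [15, Corollary 1], the key rate is positive if
$$\max_{\alpha\in[0,1]}\Big(-\log\sum_xP_+(x)^\alpha P_-(x)^{1-\alpha}\Big)<\frac12\log\frac{\mathbb P(+,+)\,\mathbb P(-,-)}{\mathbb P(+,-)\,\mathbb P(-,+)},$$
where the probabilities on the right refer to $(U,V)$.

We have $\mathbb P(U=i,V=j)=(1+ij\,t^2\lambda K)/4$, so the right side is $2t^2\lambda K+O(t^4)$. Let $h$ be the centered version of $g+\lambda\eta$. Then $P_\pm(x)=\mathcal D(x)(1\pm th(x)+O(t^2))$, so the left side is $\frac12t^2\operatorname{Var}h+O(t^3)$. The inequality therefore holds for small $t$. ∎
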